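# Coupled Cones: An Abel–Ruffini Theorem for Second-Order-Cone-Constrained Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks used in control must often satisfy several input-dependent second-order cone (SOC) constraints on the same output. Separable constraints can be enforced in closed form, whereas general methods for coupled constraints use a solver, an iteration, or a supplied interior point. We determine exactly when these can be avoided. For $p$ arbitrary SOC constraints on $n$ outputs, a closed-form layer with hard feasibility and universal approximation exists if and only if $p\le1$, or $p=2$ and $n\le8$, or $p=3$ and $n\le3$, or $n\le2$. Two norm bounds admit such a layer in every dimension, and any number of affine constraints may be added. In every other case, each finite architecture built from arithmetic, branching and elementary activations fails on strictly feasible constraints with a scalar input, whatever its weights. If the layer may solve polynomial equations of degree $D\ge4$, two cones can be enforced exactly when $n\le2D$, while stagewise constraints can require $D$ exponential in the horizon. When no closed form exists, the optimal number of algebraic operations at feasibility margin $\varepsilon$ is $\Theta(\log\log(1/\varepsilon))$.

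**Keywords:** Hard-constrained neural networks, second-order cone constraints, universal formulas, Galois theory, constrained control

## 1. Introduction

A neural network that commands a physical system must respect limits that change with its input. Many such limits are SOC constraints, and they rarely occur alone. A robust barrier condition and a thrust bound restrict the same command. Safe stabilization under uncertainty imposes two cones on one control input (Mestres and Cortés, 2023). Trajectory optimization couples many cones through the dynamics.

Hard-constrained networks enforce these limits by construction. HardNet-Aff (Min and Azizan, 2024) and CAffNet (Zhao et al., 2026) give closed forms for affine constraints. Mestres and Cortés (2023) give a feedback formula for one SOC constraint. SOC-Net (Oh et al., 2026) handles separable SOC constraints with one equation of degree at most four per cone. For coupled cones, HardNet-Cvx (Min and Azizan, 2024) calls a solver, ΠNet and HardNet++ iterate (Grontas et al., 2026; Goertzen et al., 2026), and RAYEN needs an interior point, called an anchor (Tordesillas et al., 2023). Oh et al. leave the non-separable extension of their layer open.

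Algebraic obstructions are known for exact *optimizers* and for roots of polynomial systems (Bajaj, 1988; Nie and Ranestad, 2009). These include obstructions for algorithms that extract roots of bounded degree (Bannister et al., 2014; Duff, 2025; Meiburg, 2026). An SOC system without interior can also have only irrational solutions (Bienstock et al., 2020). Such results do not settle whether a layer exists. A layer need not compute a projection, and under strict feasibility it may return any point of an open set.

We settle the question for every number of cones and outputs. Our contributions are as follows.

- We prove that closed-form layers exist for two coupled cones on up to eight outputs, three cones on three outputs, any number of cones on two outputs, and two norm bounds on any number of outputs. They need no separability, rank condition or supplied anchor.
- We prove that these limits are sharp, even for strictly feasible constraints and networks with transcendental activations.
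- We quantify what is needed beyond these limits, in both the degree of the scalar equations and the number of operations.

## 2. Problem Formulation

Let $f_\theta:\mathcal X\to\mathbb R^n$ be a backbone network. The corrected output $y$ must satisfy

$$\|A_iy+b_i\|_2\le c_i^\top y+d_i,\qquad i=1,\dots,p+r,\tag{1}$$

where $A_i\in\mathbb R^{k_i\times n}$ and the data $\xi=(A_i,b_i,c_i,d_i)_i$ depend on the input $x$. The last $r$ constraints are affine, meaning $k_i=0$. We call $(n,p,r,k_1,\dots,k_p)$ the *format*. A *norm format* also requires $c_1=\dots=c_p=0$.

Let $\sigma(\xi,y)$ be the smallest slack in (1), and let $\mathcal S(\xi)=\{y:\sigma(\xi,y)\ge0\}$. A point is *strictly feasible* if its slack is positive, and the data are strictly feasible if such a point exists. The data have *margin* $\varepsilon$ if their entries are bounded by $1/\varepsilon$ and $\sigma(\xi,y)\ge\varepsilon$ for some $y$ with $\|y\|_2\le1/\varepsilon$.

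Following Oh et al. (2026), we impose three requirements. A map $\mathcal P(\xi,f)$ that meets them is an *exact layer*.

(i) *Hard feasibility.* If $\mathcal S(\xi)\neq\emptyset$, then $\mathcal P(\xi,f)\in\mathcal S(\xi)$. If $f\in\mathcal S(\xi)$, then $\mathcal P(\xi,f)=f$.

(ii) *Differentiability.* On strictly feasible data, $\mathcal P$ is continuous in $(\xi,f)$. It is locally Lipschitz in $f$, and hence differentiable in $f$ almost everywhere.

(iii) *Universal approximation.* Let $\mathcal X$ be compact, and let $\xi(x)$ be continuous and strictly feasible. If the backbones are dense in $C(\mathcal X;\mathbb R^n)$, then the maps $\mathcal P(\xi(x),f_\theta(x))$ approximate every continuous feasible target uniformly.

We next specify what a layer may compute. A *program* is a finite tree in which each node either tests whether an available number is positive or computes a new number by a gate. Its *cost* is the depth of the tree. Fix $D\ge4$.

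- An *algebraic program of degree $D$* uses real constants, called weights, and the four arithmetic operations. It may also take the $j$th real root of a monic polynomial of degree at most $D$.
- A *radical program* may in addition take $z^{1/j}$ for $z>0$ and any fixed $j$.
- An *elementary program* may further use $\exp$ and $\log$, as well as $\sin,\cos,\arctan,\operatorname{erf}$ on fixed bounded intervals.

Degree four is what we mean by *closed form*, since quartics are solved by the classical formulas.

**Remark.** SOC-Net is an algebraic program of degree four. Elementary programs of degree four include finite networks with ReLU, sigmoid, tanh, softplus, attention and normalization. They also include pseudoinverses and any fixed number of Newton or cone-projection steps. Programs of degree $D$ can diagonalize symmetric $D\times D$ matrices. The floor function and $\sin$ on an unbounded domain are not included.

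We call $(n,p)$ **$D$-solvable** if every format with these parameters has an exact layer computed by a radical program of degree $D$.

We call $(n,p)$ **$D$-obstructed** if there are a format with $r=0$, a compact interval $I$, and data $\xi_\varepsilon(x)$ of margin $\varepsilon$, continuous in $x\in I$, with the following property. For every elementary program of degree $D$ and all sufficiently small $\varepsilon>0$, no choice of weights makes the program send $(x,\xi_\varepsilon(x))$ into $\mathcal S(\xi_\varepsilon(x))$ for all $x\in I$.

Obstruction is much stronger than failure of solvability. It concerns feasibility alone, allows more gates, and lets the weights be retrained for each $\varepsilon$.

## 3. Closed-Form Layers for Coupled Input-Dependent SOC Constraints

**Theorem 1 (Classification).** *The pairs $(n,p)$ in Table 1 are $4$-solvable. All other pairs are $4$-obstructed.*

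**Table 1:** Output dimensions that admit a closed-form layer. The last column restricts both definitions to norm formats.

| Number of cones | General SOC constraints | Norm bounds |
|---|---|---|
| $p\le1$ | every $n$ | every $n$ |
| $p=2$ | $n\le8$ | every $n$ |
| $p=3$ | $n\le3$ | $n\le3$ |
| $p\ge4$ | $n\le2$ | $n\le2$ |

Both halves come from the points at which cones touch without overlapping. We show that the algebraic complexity of these contact points also governs the strictly feasible instances. Two cones touch at a multiple root of a polynomial of degree at most $n+1$. Such a root has degree at most $(n+1)/2$, which first allows a quintic at $n=9$.

### 3.1 Solvable case

An *expression* is a branch-free radical program of degree $D$ in $\xi$ with rational weights. We regard it as defined where all denominators are nonzero, all radicands are positive, and each root gate has nonzero discriminant and enough real roots. The absolute values of these denominators, radicands and discriminants are its *guards*.

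**Proposition 2 (Candidate anchors).** *Suppose one of the following holds:*

- *(a) $p\le1$;*
- *(b) $p\le2$ and $n\le2D$;*
- *(c) $p\le2$ and the format is a norm format;*
- *(d) $p\le3$ and $n\le3$;*
- *(e) $n\le2$;*
- *(f) $D\ge2^{Cn}$, where $C$ is a suitable absolute constant.*

*Then there are finitely many vector-valued expressions $a_1,\dots,a_J$ such that, for all feasible data $\xi$, some $a_j(\xi)$ is defined and feasible. For strictly feasible data, some $a_j(\xi)$ is defined and strictly feasible.*

The proof is in Appendix A. We combine the candidates by a partition of unity, in the manner of Artstein (1983). Let $g_j$ be the minimum of $1$, $\sigma(\xi,a_j)$ and the guards of $a_j$, and set

$$w_j=\frac{\max\{0,g_j\}}{1+\|a_j\|_2},\qquad a=\frac{\sum_jw_ja_j}{\sum_jw_j}.\tag{2}$$

Where $a_j$ is undefined, $w_j$ and $w_ja_j$ are taken to be zero.

We then apply the radial correction of Tordesillas et al. (2023). Put $z_i=(c_i^\top a+d_i,\,A_ia+b_i)$ and $e_i=(c_i^\top(f-a),\,A_i(f-a))$. With $\langle\cdot,\cdot\rangle$ the Lorentz product of signature $(+,-,\dots,-)$, define

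$$\kappa_i=\frac{-\langle z_i,e_i\rangle+\sqrt{\langle z_i,e_i\rangle^2-\langle z_i,z_i\rangle\langle e_i,e_i\rangle}}{\langle z_i,z_i\rangle},\qquad \mathcal P(\xi,f)=a+\frac{f-a}{\max\{1,\max_i\kappa_i\}}.\tag{3}$$

If no candidate is strictly feasible, the layer returns $f$ when $f$ is feasible, and otherwise the first feasible candidate.

**Proposition 3 (Exact layer).** *In each case of Proposition 2, this construction is a radical program of degree $D$ that meets (i)–(iii).*

The proof is in Appendix B.

### 3.2 Obstructed case

A *hard family of degree $m$* consists of continuous data $\xi(x)$ on a compact interval $I$ of positive length, computed from $x$ by arithmetic and square roots, with three properties.

1. $\mathcal S(\xi(x))$ is a single point $y^\star(x)$, continuous in $x$.
2. For a fixed polynomial $L$, the function $\varphi(x)=L(y^\star(x))$ satisfies $h(\varphi(x))=x$, where $h$ is a rational function of degree $m$.
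3. The function $h$ fixes $\infty$, has no real critical value, and has monodromy group $S_m$.

In the first two families below, $h(t)=t^5+t$ and $I$ is a small interval around $0$. Their constraints are strictly convex quadratics, which Cholesky factorization turns into norm bounds.

**Four ellipsoids in $\mathbb R^3$.** Impose $5q_0+r_i\le0$ for $i=1,\dots,4$, where

$$\begin{gathered}q_0=y_1^2+y_2^2+y_3^2-y_1y_3-xy_1,\\ r_1=y_1+y_2y_3-x,\quad r_2=y_2-y_1^2,\quad r_3=y_3-y_1y_2,\quad r_4=-r_1-r_2-r_3.\end{gathered}\tag{4}$$

**Three ellipsoids in $\mathbb R^4$.** Let $s$ be the symmetric bilinear form with $s(z,z)=z_1^2+z_2^2+z_3^2-z_0z_4-xz_0z_1$. Put $v=(1,y_1,y_2,y_3,y_4)$ and $v^+=(y_1,y_2,y_3,y_4,x-y_1)$. For a small rational $\eta>0$, impose

$$q_{\alpha,\beta}:=s(v^+,v^+)+\alpha s(v,v^+)+\beta s(v,v)\le0,\qquad(\alpha,\beta)\in\{(\eta,0),(0,\eta),(-\eta,-\eta)\}.\tag{5}$$

**One norm bound and one cone in $\mathbb R^{2m-1}$.** For $m\ge5$, choose generic positive rational vectors $\alpha,\gamma\in\mathbb R^m$. Put $\Lambda=\operatorname{diag}(\sqrt{\alpha_j})$ and $X=\Lambda^2-x\gamma\gamma^\top$. On the affine space $\{(u,v)\in\mathbb R^{2m}:\gamma^\top u=1\}$, impose

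$$\|(\Lambda u,v)\|_2\le\sqrt x,\qquad\|(Xu,\Lambda v)\|_2\le\sqrt x\,\gamma^\top v.\tag{6}$$

Here $I$ is any compact interval on which $x\sum_j\gamma_j^2/\alpha_j>1$.

**Stagewise cones in $\mathbb R^{2k}$.** Let $k\ge3$ and $I=[1,2]$. The variables are $u_0,\dots,u_k$ and $z_1,\dots,z_{k-1}$, with $z_0=1$ and $z_k=x-u_0$. Impose

$$u_j^2\le u_{j+1},\quad z_{j+1}^2\le z_ju_k\quad(0\le j<k),\qquad u_0^2\le xu_0-u_k.\tag{7}$$

Each of these $2k+1$ inequalities has the form $a^2\le bc$ and is read as $\|(2a,b-c)\|_2\le b+c$. If $u_0$ and $u_k$ are carried as constant states, (7) constrains a trajectory of horizon $k$ with four states.

**Proposition 4 (Hard families).** *Systems (4), (5), (6) and (7) are hard families of degrees $5$, $5$, $m$ and $2^k-1$, respectively.*

Let $\xi_\varepsilon(x)$ be obtained by adding $\varepsilon$ to every $d_i$. For small $\varepsilon$ these data have margin $\varepsilon$.

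**Proposition 5 (Obstruction under strict feasibility).** *Suppose a hard family with parameters $(n,p)$ has degree $m>D$. Then the data $\xi_\varepsilon$ show that $(n,p)$ is $D$-obstructed.*

The proofs are in Appendices C and D. Adding unused variables and repeating constraints extends an obstruction to all larger $n$ and $p$. Theorem 1 follows from Propositions 2–5 with $D=4$, using (4), (5), and (6) with $m=5$.

## 4. Root degree and cost

SOC-Net solves a scalar equation for each non-surjective cone. One might hope to handle coupling by solving equations of somewhat higher degree.

**Theorem 6 (Root degree).** *Let $D\ge4$.*

1. *The pair $(n,2)$ is $D$-solvable if $n\le2D$, and $D$-obstructed otherwise.*
2. *The pair $(2k,2k+1)$ is $D$-obstructed if $D<2^k-1$, already for three-dimensional cones. Every pair $(n,p)$ is $D$-solvable for some $D=2^{O(n)}$.*

Part 1 follows from case (b) and family (6) with $m=D+1$. Part 2 follows from family (7) and case (f). In particular, a margin-independent layer for general trajectory constraints cannot be built from any finite number of eigendecompositions of polynomial size.

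The other option is to let the computation grow as the margin shrinks.

**Theorem 7 (Optimal cost).** *In every obstructed case of Theorems 1 and 6, an algebraic program of degree $D$ that returns a feasible point for all $\xi_\varepsilon(x)$, $x\in I$, has cost $\Omega(\log\log(1/\varepsilon))$, whatever its real weights. Conversely, for each fixed format, some algebraic program of cost $O(\log\log(1/\varepsilon))$ meets (i) on all data of margin $\varepsilon$.*

The upper bound follows from Renegar (1992), and lower bounds of this order are known for root finding by arithmetic alone (Renegar, 1987). Our lower bound also allows root gates, so it covers exact cone projections and SOC-Net layers. The proof is in Appendix E.

## 5. Conclusion

Coupled SOC constraints admit an exact closed-form layer precisely in the cases of Table 1. In particular, any strictly compatible pair of robust Lyapunov and barrier SOC conditions on at most eight control inputs has a continuous closed-form feedback, even under polyhedral input limits. With nine inputs, one general cone and one norm bound already rule out a universal formula.

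These results concern exact real arithmetic, and we report no experiments. The candidates of Proposition 2 can be found by a terminating search, but the proof gives no practical bound on their size. Finding short and numerically stable formulas in the solvable cases remains open.

## Appendix A. Proof of Proposition 2

We prove a statement about points over ordered fields and then apply logical compactness. Standard valuation theory is taken from Engler and Prestel (2005). In particular, we use *Ostrowski's lemma*: over a henselian field of residue characteristic zero, the degree of a finite extension is its ramification index times its residue degree.

### A.1 Contact points

Let $R$ be a real closed field. A subfield $K\subseteq R$ is *$D$-closed* if it contains all positive radicals of its positive elements and every element of $R$ of degree at most $D$ over $K$. A vector in $R^N$ is *generic* if its coordinates are linearly independent over $K$.

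A *system over $K$* is a finite list of pairs $(Q_i,\ell_i)$. Here $Q_i$ is a nonzero quadratic form over $K$, identified with its symmetric matrix, and $\ell_i$ is a nonzero linear form over $K$. We require $Q_i\succeq0$ on $\ker\ell_i$. A *solution* is a vector $v$ with $Q_i(v)\le0\le\ell_i(v)$ for all $i$. It is *strict* if all these inequalities are strict.

A pair is *flat* if $Q_i$ is a negative multiple of $\ell_i^2$. A system is *admissible* if it satisfies one of (a)–(e), with $n=N-1$ and with $p$ the number of non-flat pairs. For (c), this means that $p\le2$ and the linear forms of the non-flat pairs are proportional.

**Lemma 8.** *Let $K$ be $D$-closed in $R$. An admissible system over $K$ with a generic solution $v$ has a strict solution in $R^N$.*

*Proof.* Genericity gives $\ell_i(v)>0$, so flat pairs hold strictly. Call $i$ active if $Q_i(v)=0$. If some $z$ has $v^\top Q_iz<0$ for all active $i$, then $v+tz$ is strict for small $t>0$.

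Otherwise Gordan's theorem gives, after renumbering, a relation among active indices,

$$\sum_{i=1}^k\lambda_iQ_iv=0,\qquad\lambda_i>0.$$

Take $k$ minimal, so that any $k-1$ of the vectors $Q_iv$ are independent. They are all orthogonal to $v$, so $k\le\min\{p,N\}\le3$. We exclude each value of $k$.

**Case $k=1$.** The equation $Q_1v=0$ and genericity force $Q_1=0$, a contradiction.

**Case $k=2$.** Write $(Q_1+\lambda Q_2)v=0$ with $\lambda>0$. It suffices to prove $\lambda\in K$. Indeed, genericity then gives $Q_1=-\lambda Q_2$, so $Q_1$ has at most one negative and at most one positive square. It is therefore a product of two nonzero linear forms over $K$, and $Q_1(v)=0$ contradicts genericity.

If $z\in K^N\cap\ker Q_2$, then $z^\top Q_1v=0$, so $Q_1z=0$ by genericity. By symmetry, $\ker Q_1=\ker Q_2$. This kernel lies in $\ker\ell_i$ for $i=1,2$, since otherwise $Q_i\succeq0$ and $Q_iv=0$. Passing to the quotient, we may assume that $Q_2$ is invertible.

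Suppose first that $N\le2D+1$, which covers (b), (d) and (e). We use the classical double-root condition for tangency (compare Wang et al., 2001). Let $\Delta(t)=\det(Q_1+tQ_2)$, a nonzero polynomial of degree at most $N$. The adjugate of $Q_1+\lambda Q_2$ is a scalar multiple of $vv^\top$, so $\Delta'(\lambda)$ is a multiple of $Q_2(v)=0$. The square of the minimal polynomial of $\lambda$ thus divides $\Delta$. Hence $\lambda$ has degree at most $D$ and lies in $K$.

In case (c), let $H=\ker\ell_1=\ker\ell_2$, and suppose $\lambda\notin K$. We claim that $Q_1+\lambda Q_2$ is positive definite on $H$. Otherwise the semidefinite forms $Q_1|_H$ and $Q_2|_H$ have a common null vector $z\ne0$, which can be chosen over $K$. Then $z^\top Q_i=\beta_i\ell_1$ with $\beta_i\in K$ and $\beta_2\ne0$. Evaluating at $v$ gives $\beta_1+\lambda\beta_2=0$, a contradiction.

The kernel of $Q_1+\lambda Q_2$ is therefore the line through $v$. After scaling to $\ell_1(v)=1$, the coordinates of $v$ lie in $K(\lambda)$. Let $(\lambda',v')$ be a conjugate of $(\lambda,v)$ over $K$, taken in $R(\sqrt{-1})$, with $\lambda'\ne\lambda$.

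Kernel vectors for distinct parameters are orthogonal for both $Q_1$ and $Q_2$. Moreover, if $\lambda'\in R$, then $\overline{v'}=v'$ and $Q_i(v')=0$. It follows in either case that $z=v-v'$ satisfies $\ell_1(z)=0$ and $\bar z^\top Q_iz=0$ for $i=1,2$. Definiteness on $H$ gives $v=v'$. Then $(\lambda-\lambda')Q_2v=0$, a contradiction.

**Case $k=3$.** Here $N\in\{3,4\}$. If $N=3$, the conics $Q_1=0$ and $Q_2=0$ meet transversally at $[v]$. By Bézout's theorem, $[v]$ has at most four conjugates. It is then defined over $K$, contrary to genericity.

If $N=4$, the variety $Z=\{Q_1=Q_2=0\}\subset\mathbb P^3$ is a smooth curve near $[v]$. Its tangent line is $\mathbb P(T)$, where $T=\{z:v^\top Q_iz=0,\ i=1,2,3\}$. Each of the three forms is semidefinite on $T$: adding a multiple of $v$ moves $z\in T$ into $\ker\ell_i$ without changing $Q_i(z)$.

If all three forms vanish on $T$, then $\mathbb P(T)$ is an irreducible component of $Z$. There are at most four components, so $T$ is defined over $K$. This contradicts genericity, since $v\in T$.

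Otherwise $Q=\sum_i\lambda_iQ_i$ is nonzero on $T$. Since $Qv=0$, it vanishes to order exactly two along $Z$ at $[v]$. Thus $[v]$ is an isolated solution of $Q_1=Q_2=Q_3=0$ of multiplicity two, and so is each of its conjugates. Isolated multiplicities sum to at most eight, so there are at most four conjugates. Again $[v]$ is defined over $K$, a contradiction. $\square$

### A.2 Descent of strict solutions

A non-archimedean field need not be dense in its real closure, so an open set can miss $K^N$. The next lemma shows that this does not happen here.

**Lemma 9.** *Let $R$ have finite transcendence degree over $\mathbb Q$ and be algebraic over a $D$-closed subfield $K$. An admissible system over $K$ with a strict solution in $R^N$ has a strict solution in $K^N$.*

*Proof.* We use induction on the transcendence degree and then on $N$. The claim is clear if $N=1$ or if $R$ is archimedean. If some strict solution is not generic, restrict to a $K$-hyperplane containing it and apply induction. We may thus assume that all strict solutions are generic. Fix one, $v$.

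The convex subrings of $R$ form a finite chain. Let $\mathcal O$ be the largest proper one. It defines a real-valued non-archimedean absolute value whose topology is the order topology. Its residue field $\bar R$ is real closed, has smaller transcendence degree, and is algebraic over the residue field $\bar K$ of $K$. The field $\bar K$ is $D$-closed, because radicals and simple roots lift from $\bar R$ to $R$. The value group of $K$ is divisible, so it equals that of $R$.

Let $K'=K(v)$, and let $\widehat K\subseteq\widehat{K'}$ be the completions. The coordinates of $v$ are independent over $\widehat K$. To see this, suppose $b^\top v=0$ with $b\in\widehat K^N$ and, say, $b_1=1$. Choose $b'\in K^N$ close to $b$ with $b_1'=1$. Subtracting $b'^\top v$ from the first coordinate of $v$ gives a strict solution that is not generic, contrary to our assumption.

Let $\beta$ be a column of lifts of a basis of the residue extension of $K'/K$. By Ostrowski's lemma, its entries form a basis of $\widehat{K'}/\widehat K$. Write $v=M\beta$, where $M$ is a matrix over $\widehat K$ of rank $N$.

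Choose an $N\times N$ submatrix $M_0$ whose determinant has largest absolute value. By Cramer's rule, $M_0^{-1}M$ has integral entries, and it contains an identity submatrix. Hence $M_0^{-1}v$ is integral and its residue is generic over $\bar K$. The same holds for $Gv$ whenever $G\in GL_N(K)$ is close enough to $M_0^{-1}$.

Change coordinates by $G$. Scale each $Q_i$ and $\ell_i$ by a positive element of $K$ so that its entries lie in $\mathcal O$ and one entry is a unit. Every vector of $\ker\bar\ell_i$ lifts to $\mathcal O^N\cap\ker\ell_i$, so $\bar Q_i\succeq0$ on $\ker\bar\ell_i$. Flatness and proportionality also survive reduction.

The reduced system is therefore admissible and has the generic solution $\overline{Gv}$. Lemma 8 gives it a strict solution in $\bar R^N$, and induction gives one in $\bar K^N$. Any lift of that solution to $K^N$ is strict. $\square$

### A.3 A finite list of expressions

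Let $K$ and $R$ be as in Lemma 9, and let $\xi$ have entries in $K$. We claim that if (1) has a feasible point over $R$, it has one over $K$, and likewise for strictly feasible points.

In case (f), this follows from the sample-point theorem (Basu et al., 2006, Chapter 13). That theorem states that a nonempty subset of $R^n$ defined by sign conditions on quadratics over $K$ contains a point of degree $2^{O(n)}$ over $K$.

In cases (a)–(e), write $v=(v_0,v_0y)$ and set

$$\ell_i(v)=(d_i,c_i^\top)v,\qquad Q_i(v)=\|[\,b_i\ A_i\,]v\|_2^2-\ell_i(v)^2.$$

Add the flat pair $(-v_0^2,v_0)$. For strictly feasible data, Lemma 9 proves the claim.

For a merely feasible point $y$, restrict to the smallest subspace defined over $K$ that contains $v=(1,y)$. In this subspace $v$ is generic. If $\ell_i$ vanishes there, so does $[\,b_i\ A_i\,]$, and we drop the constraint. If only $Q_i$ vanishes, the constraint is $\ell_i\ge0$, and we replace $Q_i$ by $-\ell_i^2$. Lemmas 8 and 9 then prove the claim.

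Now suppose that no finite list of expressions supplies a feasible point for all feasible real data. Each expression is semialgebraic over $\mathbb Q$. First-order compactness gives a real closed field and feasible data $\xi$ over it at which every expression fails. By Tarski's transfer principle, we may take this field to be the real closure $R$ of $\mathbb Q(\xi)$.

The values at $\xi$ of all defined scalar expressions form a $D$-closed subfield $K$, because minimal polynomials have nonzero discriminant. The claim gives a feasible point in $K^n$, a contradiction. The same argument applies to strict feasibility, and we join the two lists.

A valid list can be found by enumerating finite lists and checking each with Tarski's decision procedure. $\square$

## Appendix B. Proof of Proposition 3

Each $a_j$ is continuous on its open domain, and finitely many sign tests decide membership in that domain. At a boundary point $\xi_0$ of the domain, consider the first undefined gate. Its arguments are continuous near $\xi_0$. Its guard vanishes at $\xi_0$, since otherwise the gate would be undefined throughout a neighborhood. Hence $w_j$ and $w_ja_j$ tend to zero at $\xi_0$, and both are continuous everywhere.

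On strictly feasible data, some $w_j$ is positive. The anchor (2) is then continuous, and it is strictly feasible by convexity.

Thus $z_i$ is interior to its Lorentz cone, and $\kappa_i$ is the least $\kappa$ for which $\kappa z_i+e_i$ lies in that cone. It follows that (3) is feasible and equals $f$ when $f$ is feasible. Together with the fallback rule, this proves (i). Each $\kappa_i$ is jointly continuous and is convex in $f$, which proves (ii).

For (iii), let $f^\star$ be a continuous feasible target. The layer fixes $f^\star$ and is uniformly continuous on the compact set $\{(\xi(x),f):x\in\mathcal X,\ \|f-f^\star(x)\|_2\le1\}$. Uniform convergence of backbones to $f^\star$ therefore implies uniform convergence of the corrected outputs. $\square$

## Appendix C. Proof of Proposition 4

For odd $m\ge5$, the critical points of $t^m+t$ satisfy $t^{m-1}=-1/m$. The critical values $(1-1/m)t$ are distinct and non-real. The monodromy group is transitive and generated by transpositions, so it is $S_m$.

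**Family (4).** Let $\varphi^5+\varphi=x$. Then $q_0$ and all $r_i$ vanish at $y^\star=(\varphi,\varphi^2,\varphi^3)$. The quadratic part of $q_0$ is at least $\frac12\|y\|_2^2$, and that of each $r_i$ has absolute value at most $2\|y\|_2^2$. The constraints are therefore strictly convex.

At $x=0$, their gradients at $y^\star$ are the three coordinate vectors and minus their sum. The gradients thus positively span $\mathbb R^3$ for small $x$. By convexity, every $y\ne y^\star$ violates a constraint. Take $L=y_1$.

**Family (5).** At $y^\star=(\varphi,\varphi^2,\varphi^3,\varphi^4)$ we have $v^+=\varphi v$ and $s(v,v)=\varphi(\varphi^5+\varphi-x)=0$. Every $q_{\alpha,\beta}$ therefore vanishes at $y^\star$. At $x=0$ we have $q_{0,0}=\|y\|_2^2$, so $q_{\alpha,\beta}$ is strictly convex for small $(x,\alpha,\beta)$.

The function $q_{-2\varphi,\varphi^2}=s(v^+-\varphi v,\,v^+-\varphi v)$ has zero gradient at $y^\star$, so it is positive elsewhere. For $x$ small relative to $\eta$, it is a convex combination of the three constraint functions. Hence $y^\star$ is the only feasible point. Take $L=y_1$.

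**Family (6).** Let $G(t)=\sum_j\gamma_j^2/(\alpha_j+t)$ and $h=1/G$. We choose $\alpha,\gamma$ so that $G$ has degree $m$ and $2m-2$ distinct critical values. This condition is Zariski open. To see that it is nonempty, take any simply branched rational function of degree $m$. Compose it with a Möbius map sending its value at $\infty$ to $0$ and another, regular, value to $\infty$, and expand in partial fractions. Positive rational parameters are Zariski dense, so a suitable choice exists.

The monodromy group is then $S_m$. There is no real critical point, since $G'<0$ on its real domain. A real critical value would be shared by two conjugate critical points, so there is none.

Let $\varphi>0$ solve $xG(\varphi)=1$. The matrix $X$ has eigenvalue $-\varphi$ with eigenvector $w=(\Lambda^2+\varphi)^{-1}\gamma$, and $\gamma^\top w=1/x$. Its other eigenvalues are positive, because $X$ is positive definite on $\gamma^\perp$.

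The constraints are equivalent to $\gamma^\top v\ge0$ together with

$$Q_1=u^\top Xu+\|v\|_2^2\le0,\qquad Q_2=\|Xu\|_2^2+v^\top Xv\le0.$$

On the other hand,

$$\varphi Q_1+Q_2=u^\top X(X+\varphi)u+v^\top(X+\varphi)v\ge0,$$

with equality only if $u,v\in\mathbb Rw$. A feasible point thus has $u=xw$ and $v=\beta u$, where $\beta=\gamma^\top v\ge0$. At such a point, $Q_1=(\beta^2-\varphi)\|u\|_2^2$ and $Q_2=-\varphi Q_1$. It is therefore feasible exactly when $\beta=\sqrt\varphi$. Take $L=(\gamma^\top v)^2$.

**Family (7).** Put $w=u_k\ge0$. The two chains give $|u_0|\le w^{2^{-k}}$ and $|z_k|\le w^{1-2^{-k}}$. Since $u_0+z_k=x>0$, we have $w>0$. The last constraint gives $w\le u_0z_k$, so all inequalities are tight and $u_0,z_k>0$.

Thus $z_k=u_0^{2^k-1}$, and $u_0$ is the real root of $t^{2^k-1}+t=x$. Tightness determines the other variables, and the resulting point is feasible. Take $L=u_0$. $\square$

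## Appendix D. Proof of Proposition 5

**Reduction to approximation.** The slack $\sigma(\xi(x),\cdot)$ is concave. On the unit sphere around $y^\star(x)$ it is bounded above by a negative constant, uniformly in $x$. For small $\varepsilon$, the set $\mathcal S(\xi_\varepsilon(x))$ therefore lies inside that sphere. The semialgebraic Łojasiewicz inequality gives $C,\nu>0$ such that

$$|L(y)-\varphi(x)|\le C\varepsilon^\nu\qquad\text{for all }x\in I,\ y\in\mathcal S(\xi_\varepsilon(x)).\tag{8}$$

Given a program, prepend the computation of $\xi_\varepsilon(x)$ and append $L$. This yields a program $\psi(x,\varepsilon;\vartheta)$ with weights $\vartheta$. It suffices to show that, for all small $\varepsilon$, no $\vartheta$ gives $|\psi-\varphi|\le C\varepsilon^\nu$ on $I$.

**Tools.** We use the following results of van den Dries, Macintyre and Marker (1994, 1997, 2001).

- The real field with $\exp$ and restricted analytic functions, $\mathbb R_{\rm an,exp}$, is o-minimal. Its definable functions of one variable are piecewise analytic. They are piecewise given by terms in field operations, restricted analytic functions, $\exp$ and $\log$.
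- The field $\mathbb T$ of logarithmic-exponential series in an infinite variable $\omega$ is an elementary extension of $\mathbb R_{\rm an,exp}$. Restricted analytic functions act on it by Taylor expansion.
- For a subfield $F\subseteq\mathbb R$ closed under $\exp$ and $\log$, the same construction gives a subfield $\mathbb T_F\ni\omega$ closed under $\exp$ and $\log$. It is a directed union of Hahn fields with coefficients in $F$.

In particular, $\mathbb T_F$ is henselian, with residue field $F$ and divisible value group. It is closed under evaluating power series over $F$ at infinitesimals.

**Exact representation is impossible.** We first recall why a branch-free elementary program of degree $D$ agrees with $\varphi$ at only finitely many points. This is the classical Liouville–Ritt argument (see Khovanskii, 2014).

Otherwise, by o-minimality, the two agree on an interval on which all gate values are analytic. Then $\varphi$ lies in a tower of differential fields over $\mathbb C(x)$. Each step $E\subseteq E(t)$ has degree at most $D$, or has $t'\in E$, or has $t'/t\in E$.

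A transcendental step does not change the Galois group of the equation $h(z)=x$. An algebraic step lies in a Galois extension whose group is cyclic or a subgroup of $S_D$. The group $A_m$ is simple, nonabelian and of order greater than $D!$. The Galois group therefore contains $A_m$ at every stage, so the equation has no root in the tower. This is a contradiction.

**Passing to the limit.** Suppose that suitable weights exist for arbitrarily small $\varepsilon$. By o-minimality and definable choice, they exist for all small $\varepsilon$ and can be given by terms $\vartheta(\varepsilon)$. Evaluating these terms at $1/\omega$ uses only countably many real constants and Taylor coefficients. Hence $\vartheta(1/\omega)$ has entries in $\mathbb T_{F_0}$ for some countable field $F_0$. We include $\pi$ and the constants of $\psi$ in $F_0$.

There are countably many branch-free programs with weights in $F_0$ and with restricted gates on intervals $[-j,j]$, $j\in\mathbb N$. By the previous step, some $x_0\in I$ is a point at which none of them returns $\varphi(x_0)$. Let $F$ be the field of their values at $x_0$. It contains $F_0$ and $x_0$, is closed under all gates, and does not contain $\varphi(x_0)$.

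The field $\mathbb T_F$ is also closed under all gates. This is clear for arithmetic, $\exp$, $\log$ and radicals. It holds for $\sin,\cos,\arctan,\operatorname{erf}$ because their Taylor coefficients at points of $F$ lie in $F$. Finally, let $t\in\mathbb T$ have degree at most $D$ over $\mathbb T_F$. The residue field of $\mathbb T_F(t)$ is a subfield of $\mathbb R$ of degree at most $D$ over $F$, so it equals $F$. The value group does not grow either, because it is divisible. Ostrowski's lemma gives $t\in\mathbb T_F$.

It follows that $\psi(x_0,1/\omega;\vartheta(1/\omega))\in\mathbb T_F$. By transfer, this element differs from $\varphi(x_0)$ by at most $C\omega^{-\nu}$. Its residue is therefore $\varphi(x_0)$, which forces $\varphi(x_0)\in F$. This is a contradiction. $\square$

## Appendix E. Proof of Theorem 7

**Upper bound.** Consider a semialgebraic set of fixed format. The algorithm of Renegar (1992) returns boundedly many points, one of which is within $\delta$ of the set whenever the set meets the ball of radius $\rho$. It uses $O(\log\log(3+\rho/\delta))$ arithmetic operations and comparisons.

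Apply it to $\{y:\sigma(\xi,y)\ge\varepsilon\}$ with $\rho=1/\varepsilon$ and $\delta=c\varepsilon^2$. The slack is $O(1/\varepsilon)$-Lipschitz in $y$, so for a small constant $c$ some returned point is strictly feasible. Use that point as the anchor in (3).

**Lower bound.** We make the monodromy proof of the Abel–Ruffini theorem quantitative. By (8), it suffices to consider an algebraic program of cost at most $s$ whose output satisfies $|\psi-\varphi|\le\delta=C\varepsilon^\nu$ on $I$. Put $B=D^{2s}$, where we may assume that $s$ is large. We prove that $\log(1/\delta)<B^4$, which gives the bound. Constants below depend only on the family and $D$.

*Step 1: an equation for the output.* Outside finitely many points, $I$ splits into intervals on which the computation path is fixed and every gate value is analytic. There are at most $2^s$ paths. Each has at most $D^s$ evaluations in an algebraic closure of $\mathbb C(x)$, according to the roots chosen.

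Each resulting value has degree at most $D^s$ over $\mathbb C(x)$. Its absolute logarithmic height is also at most $D^s$. Indeed, $x$ has height one, constants have height zero, and the height of a gate's output is at most the sum of the heights of its at most $D$ arguments. The irreducible equation of the value therefore has degree at most $B$ in each variable.

There are at most $B$ such equations. Hence one of them, $\Phi$, satisfies $\Phi(x,\psi(x))=0$ on a set $E\subseteq I$ of measure at least $|I|/B$. Its splitting field lies in a tower of Galois extensions with groups contained in $S_D$. Consequently, $A_m$ is not a subquotient of the monodromy group of $\Phi$.

*Step 2: loops that avoid small values.* Let $V$ be the denominator of $h$, and write

$$V(t)^B\,\Phi(h(t),t+z)=\sum_{j=0}^BP_j(t)z^j.\tag{9}$$

Ignore indices with $P_j=0$. The remaining polynomials have degree $O(B)$, and $O(B^2)$ zeros $\zeta$ in total.

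Fix a finite rectangular grid in the complex $x$-plane that contains $I$, avoids the finite critical values of $h$, and encloses them in separate cells. Its loops induce all of $S_m$. Fix a compact neighborhood $U$ of the grid that avoids the critical values. Over $U$, distinct points of a fiber of $h$ are at least $3\rho_0$ apart, for some $\rho_0>0$.

The abscissae and ordinates within $B^{-4}$ of those of some finite $h(\zeta)$ form sets of measure $O(B^{-2})$. Shift each grid line by $O(B^{-2})$ to avoid them. Choose $x_1\in E$ outside the excluded abscissae and outside the finite set where $\Phi(x,\cdot)$ drops degree or has a multiple root. Join $x_1$ vertically to the shifted grid.

We obtain a connected graph $\Gamma\subset U$ at distance at least $B^{-4}$ from every $h(\zeta)$. Its loops based at $x_1$ induce $S_m$.

The map $h$ is Lipschitz near the compact set $h^{-1}(U)$. For $t\in h^{-1}(\Gamma)$, each ratio $|t-\zeta|/\max\{1,|\zeta|\}$ therefore lies between $cB^{-4}$ and a constant. Let $\mu_j$ be the Mahler measure of $P_j$, that is, the modulus of its leading coefficient times $\prod\max\{1,|\zeta|\}$ over its zeros. Multiplying the ratios gives

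$$\bigl|\log|P_j(t)|-\log\mu_j\bigr|=O(B\log B),\qquad t\in h^{-1}(\Gamma).\tag{10}$$

*Step 3: trapping the roots.* Suppose that $\log(1/\delta)\ge B^4$. We can then choose $\rho\in(\delta,\rho_0)$ so that the numbers $\log\mu_j+j\log\rho$ differ pairwise by a large constant times $B\log B$. This is possible because each of the $O(B^2)$ pairs excludes an interval of values of $\log\rho$ of length $O(B\log B)$.

By (10), one term of (9) then exceeds the sum of the others in modulus whenever $t\in h^{-1}(\Gamma)$ and $|z|=\rho$. So for $x\in\Gamma$, no root of $\Phi(x,\cdot)$ lies on the boundary of any of the $m$ disjoint discs of radius $\rho$ centered at the points of $h^{-1}(x)$. This remains true after the loops are perturbed slightly to avoid the finite exceptional set of $\Phi$.

Under continuation along these loops, a root inside a moving disc stays inside it. At $x_1$, the root $\psi(x_1)$ lies in the disc around $\varphi(x_1)$. By transitivity, every disc contains a root. The permutation of the roots induced by a loop therefore determines its permutation of the discs.

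A subgroup of the monodromy group of $\Phi$ thus maps onto $S_m$, contrary to Step 1. Hence $\log(1/\delta)<D^{8s}$, and $s=\Omega(\log\log(1/\varepsilon))$. $\square$
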